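# Limits of Robust Baselines for Group-Relative Policy Gradients under Additive Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Relative Policy Optimization (GRPO) centers the rewards of $B$ rollouts at their mean, a poor location estimate under heavy tails. Li et al. (2026) use an Adaptive Robust Estimator (ARE) instead. We determine how much any change of center or scale can achieve when the reward noise is additive, i.i.d. and independent of the actions.

We first compare shift-invariant advantages by the signal-to-noise ratio of their gradients in the weak-signal limit. For every noise density with finite Fisher information, every $B$ and every scale rule, the plain mean is the best center. For smooth power-law noise with tail index $\nu\in[1,2)$, the best center and scale together beat GRPO by a factor of at most $\pi/2$ as $B\to\infty$. Under Cauchy noise, a whole group is then worth $2$ optimally used rollouts to GRPO and $\pi$ to the best rule.

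We next allow an arbitrary optimizer. In a two-action problem with random prompt offsets, gap $\Delta\le cB^{-1/4}$, and gradients perturbed by Gaussian noise of size $\eta\le1/2$, every choice of center, scale and optimizer needs $\Omega\big(\Delta^{-2}/(B^{2-2/\nu}+\log(1/\eta))\big)$ groups. A nonlinear advantage built from ARE's own score function needs only $O(1+\Delta^{-2}/B)$.

## 1 Introduction

Reinforcement learning for language models often compares several answers to the same prompt. GRPO (Shao et al., 2024) subtracts the group mean from each reward and divides by the group standard deviation. One extreme reward can dominate both statistics, so it is natural to replace them by robust ones.

Li et al. (2026) develop this idea for multi-agent training. Their baseline, ARE, is a median of blockwise minimizers of Barron's (2019) adaptive loss. They give deviation bounds for it under a $(1+\epsilon)$-moment condition and test it with noise built from the Cauchy distribution. Those bounds concern the accuracy of the center. They leave open how much the policy gradient gains, and how much more a better center or scale could gain.

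We answer these questions for additive i.i.d. noise that is independent of the actions. The obstacle is that a centered and rescaled advantage is still affine in the rewards, so the outliers keep their size relative to the differences between ordinary rewards. Our contributions are as follows.

- **The mean is the best center.** Suppose the noise has finite Fisher information. For any shift-invariant scale, all shift-equivariant baselines of finite gradient variance give the same signal in the weak-signal limit, and the mean gives the least variance. In this sense ARE never improves on GRPO (Theorem 4.1).

- **Changing the scale gains at most $\pi/2$ for large groups.** For smooth power-law noise with index $\nu\in[1,2)$, we find the exact asymptotics of the best weak-signal efficiency of shift-invariant affine rules. A group of $B$ rollouts is worth only order $B^{2-2/\nu}$ rollouts (Theorem 4.3). For Cauchy noise and scale-free rules, we give explicit bounds for every $B\ge4$ (Theorem 4.4).

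- **A different optimizer does not remove the barrier.** For the same noise, the exponent $2-2/\nu$ is an information-theoretic limit in a two-action problem with a small gap, random prompt offsets and slightly perturbed gradients. The bound allows an exact critic and adaptive policies, at the cost of a term logarithmic in the precision (Theorem 4.5).

- **A nonlinear advantage does remove it.** Applying ARE's score function to reward differences restores an effective size proportional to $B$ (Proposition 4.6).

Related work is discussed in Appendix A. The proofs are in Appendices B and C.

## 2 Methodology

This section defines the reward model, the class of advantages and the criterion used to compare them.

### 2.1 Reward Model

Fix a prompt and a differentiable, positive policy $\pi_\theta$ on a finite action set. Let $S(a)=\nabla_\theta\log\pi_\theta(a)$. A group consists of $B\ge2$ independent actions $a_k\sim\pi_\theta$ with rewards
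$$R_k=\mu+\Delta\,r(a_k)+\xi_k .$$
Here $\mu$ is an unknown prompt offset, $r$ measures the quality of an action, and $\Delta$ is the signal strength.

**Assumption 2.1 (Finite information).** The $\xi_k$ are i.i.d. and independent of the actions. Their density $f$ is absolutely continuous, and $s=-f'/f$ satisfies $I:=\mathbb E\,s(\xi_1)^2<\infty$.

### 2.2 Affine Advantage Rules

An advantage rule is a map $A:\mathbb R^B\to\mathbb R^B$. Its on-policy gradient estimate is
$$g=\sum_{k=1}^B A_k(R)\,S(a_k).$$
Write $\bar R$ for the group mean, and put $Y=R-\bar R\mathbf 1$, $Q=\|Y\|^2$ and $\sigma_B=\sqrt{Q/B}$.

**Definition 2.2.** A *shift-invariant affine rule* has the form
$$A_k(R)=w(R)\,\big(R_k-b(R)\big),$$
where $w$ and $b$ are measurable, $w(R+z\mathbf 1)=w(R)$, and $b(R+z\mathbf 1)=b(R)+z$. Both functions may depend on $f$ and on independent randomization.

GRPO has $b=\bar R$ and $w=1/(\sigma_B+\epsilon)$. The ARE advantage keeps this $w$ and takes $b$ to be ARE. ARE is computed from residuals, so it is shift-equivariant when it is initialized and its ties are broken equivariantly. The class also contains leave-one-out baselines and the median-centered rule of Kim (2026).

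### 2.3 Effective Group Size

**Definition 2.3.** For a shift-invariant rule $A$, affine or not, let
$$D(A)=\mathbb E\sum_kA_k(\xi)s(\xi_k),\qquad V(A)=\mathbb E\|A(\xi)\|^2 .$$
We consider rules with $0<V(A)<\infty$. The *effective group size* of such a rule is
$$B_{\rm eff}(A)=\frac{D(A)^2}{I\,V(A)} .$$

**Lemma 2.4.** Let Assumption 2.1 hold, and suppose that $A$ or $s$ is bounded. As $\Delta\to0$,
$$\mathbb Eg=\Delta\,D(A)\,\nabla_\theta\mathbb E\,r(a)+o(\Delta),\qquad \operatorname{Cov}(g)=V(A)\,\mathbb E[S(a)S(a)^\top]+o(1).$$

So, to leading order, the squared signal-to-noise ratio of $g$ in any direction is $\Delta^2B_{\rm eff}(A)$ times a factor that does not depend on the rule. Cauchy–Schwarz gives $B_{\rm eff}\le B$. An oracle that knew $\mu$ and used $A_k=s(R_k-\mu)$ would attain $B$. Thus $B_{\rm eff}$ counts how many optimally used rollouts a group is worth.

## 3 Optimization Perspective

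An optimizer can do more than average gradients. It can clip them, take their signs, or change the sampling policy. To cover these options, we describe everything that an affine rule can pass to it.

There are two actions, $x\in\{0,1\}$, and an unknown signed gap $\delta\in\{-\Delta,\Delta\}$. In round $t$ the learner chooses $p_t\in(0,1)$. Then $x_1,\dots,x_B$ are drawn independently from Bernoulli$(p_t)$, and
$$R_k=\mu_t+\delta x_k+\xi_k .$$
The offsets $\mu_t$ are independent standard normal variables, and the noise is fresh in each round.

Let $N=\sum_kx_k$ and $L=\sum_kx_kR_k$. For the logit parameter, the gradient of any affine rule is
$$g=w\sum_k(x_k-p_t)(R_k-b)=w\Big(L-bN-p_t\sum_kR_k+p_tBb\Big).$$

**Definition 3.1.** Fix $\eta\in(0,1/2]$. In each round, an *affine-feedback learner* observes
$$\mu_t+\delta p_t,\qquad R_1,\dots,R_B,\qquad N,\qquad L+\eta Z,$$
where $Z$ is a fresh standard normal variable. It knows $f$ and $\Delta$ and may use its observations in any randomized way. It *succeeds with $T$ groups* if, for both values of $\delta$, it names the better action after $T$ rounds with probability at least $3/4$.

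The first observation is an exact critic. The learner can also compute $g+w\eta Z$ for all centers and scales at once, including ones that are not equivariant or that depend on past feedback. It can therefore run any optimizer on these gradients.

The perturbation models finite precision, and some perturbation is necessary. The subset sums of $R$ are almost surely distinct, so the exact value of $L$ would reveal every action.

## 4 Theoretical Properties

We first fix the scale and vary the center. We then optimize both under heavy tails, and finally turn to the learners of Section 3. Throughout, $c$ and $C$ are positive constants that depend only on $f$ and may change from line to line.

### 4.1 Finite-Information Regime

**Theorem 4.1 (Optimality of the mean).** Let Assumption 2.1 hold, and let $A=w(R-b\mathbf 1)$ be a shift-invariant affine rule. Let $A^\circ=wY$ be the rule with the same scale and the mean as its center. Then, with expectations taken at $R=\xi$,
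$$D(A)=D(A^\circ),\qquad V(A)=V(A^\circ)+B\,\mathbb E\big[w^2(b-\bar R)^2\big].$$
Hence $B_{\rm eff}(A)\le B_{\rm eff}(A^\circ)$. If $D(A^\circ)\neq0$, equality holds only when $A=A^\circ$ almost surely.

No moment of the noise is needed. The mean is the best center even for Cauchy noise, where it is an inconsistent estimate of location.

### 4.2 Heavy-Tailed Regime

**Assumption 4.2 (Smooth power-law noise).** Assumption 2.1 holds and $f$ is three times continuously differentiable. For some $\nu\in[1,2)$ and all $y$,
$$c(1+|y|)^{-1-\nu}\le f(y)\le C(1+|y|)^{-1-\nu},\qquad |f^{(j)}(y)|\le C(1+|y|)^{-2-\nu}\quad(j=1,2,3).$$
Moreover, $y^\nu\,\mathbb P(|\xi_1|>y)\to\lambda>0$ as $y\to\infty$.

Symmetry is not required. Examples include Student's $t_\nu$ law and a Gaussian contaminated by any fixed positive fraction of it. For $\nu>1$ the noise satisfies the moment condition of Li et al. for every $\epsilon<\nu-1$. The Cauchy law has $\nu=1$.

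**Theorem 4.3 (The best center and scale).** Let Assumption 4.2 hold, and put $\kappa=\lambda\Gamma(1-\nu/2)$. As $B\to\infty$, the supremum over shift-invariant affine rules satisfies
$$\sup_AB_{\rm eff}(A)\sim\frac{\Gamma(1+2/\nu)}{I\kappa^{2/\nu}}\,B^{2-2/\nu}.$$
It is asymptotically attained by $A=Y/\sigma_B^2$. For GRPO with any fixed $\epsilon\ge0$,
$$B_{\rm eff}(\mathrm{GRPO})\sim\frac{4\,\Gamma(1+1/\nu)^2}{\pi I\kappa^{2/\nu}}\,B^{2-2/\nu}.$$
The ratio of the first constant to the second is at most $\pi/2$, with equality exactly at $\nu=1$. For standard Cauchy noise, the two effective sizes converge to $\pi$ and $2$.

The Cauchy ceiling is already present at small group sizes. Call a rule *scale-free* if $A(zR)=A(R)$ for all $z>0$.

**Theorem 4.4 (Finite groups).** Let the noise be standard Cauchy and let $B\ge4$. Every scale-free, shift-invariant affine rule satisfies
$$B_{\rm eff}(A)\le\pi\Big(1+\frac{2}{B(B-3)}\Big).$$
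Every shift-invariant affine rule with $w=1/\sigma_B$ satisfies $B_{\rm eff}(A)\le2(1-1/B)$. This includes the GRPO and ARE advantages with $\epsilon=0$.

### 4.3 A Lower Bound for Arbitrary Optimizers

**Theorem 4.5.** Let Assumption 4.2 hold. There are $c,C>0$ such that the following hold for all $B\ge2$, $\eta\in(0,1/2]$ and $0<\Delta\le cB^{-1/4}$.

1. Every affine-feedback learner that succeeds with $T$ groups has
$$T\ge\frac{c}{\Delta^2\big(B^{2-2/\nu}+\log(1/\eta)\big)} .$$
2. If the learner always chooses $Bp_t(1-p_t)\ge C\log(1/\eta)$, then $T\ge c/(\Delta^2B^{2-2/\nu})$.
3. For even $B$, some affine-feedback learner with $p_t=1/2$ succeeds with $T\le C\big(1+1/(\Delta^2B^{2-2/\nu})\big)$.

For policies in $[1/4,3/4]$, part 2 applies even when $\eta=e^{-cB}$.

### 4.4 A Nonlinear Advantage

Let $\psi(y)=y/\sqrt{1+y^2}$. This is the score function of Li et al. with shape and scale equal to one. Define
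$$A^\psi_k=\frac1{B-1}\sum_{j\ne k}\psi(R_k-R_j).$$

**Proposition 4.6.** Under Assumption 2.1, $B_{\rm eff}(A^\psi)\ge cB$. In the two-action problem with $p_t=1/2$ and $0<\Delta\le1$, the sign of the summed gradients of $A^\psi$ is correct with probability at least $3/4$ after $C\big(1+1/(B\Delta^2)\big)$ groups. This remains true when each gradient is perturbed by $\eta Z$.

For example, take Cauchy noise, large $B$, $\Delta=B^{-1/2}$ and $\eta=B^{-100}$. The rule $A^\psi$ needs $O(1)$ groups, while every affine-feedback learner needs $\Omega(B/\log B)$.

## 5 Conclusion

Under additive i.i.d. noise, a more accurate center does not improve the weak-signal gradient. Under smooth power-law noise of index $\nu\in[1,2)$, a better scale gains at most a factor $\pi/2$ for large groups, while a nonlinear advantage gains a factor of order $B^{2/\nu-1}$.

These results do not contradict the location bounds or the experiments of Li et al. Their experiments add clipped spikes to a group's largest reward, which is not i.i.d. additive noise. We do not analyze their interaction protocol, or repeated clipped updates on one group. Theorem 4.5 is a worst-case bound proved for a one-parameter policy, and gradients of richer policies may reveal more.

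## Impact Statement

This work is theoretical. It may help in choosing advantage estimators for noisy rewards, and we see no specific risk arising from it.

## Appendix A. Related Work

### A.1 Baselines and Policy-Gradient Lower Bounds

The closest methods are ARE (Li et al., 2026) and MC-GRPO (Kim, 2026), which both use a robust center in an affine advantage. Niu et al. (2026) argue that extreme reward scores distort group advantages, and they move to relative rewards. Yang et al. (2026) study the bias of the group-relative advantage. Greensmith et al. (2004) analyze variance-minimizing baselines. Roberts and Tedrake (2008) and Han and Yang (2026) study the signal-to-noise ratio of policy gradients.

Lower bounds are known for policy optimization with bounded-variance feedback (Paczolay et al., 2026) and for stochastic optimization with worst-case heavy-tailed gradients (Zhang et al., 2020). Theorem 4.5 fixes a smooth noise law and measures the information lost in forming the advantage. We know of no earlier lower bound that covers all reward-dependent centers and scales.

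### A.2 Classical Statistical Tools

$B_{\rm eff}$ is a normalized Pitman efficacy; see van der Vaart (1998, Chapter 14). Theorem 4.1 applies the classical fact that shift-invariant statistics are orthogonal to the location score.

The superiority of rank tests to the $t$-test under heavy tails is also classical (Hodges and Lehmann, 1956). The rule $A^\psi$ is a smoothed Wilcoxon score, included to exhibit the separation. The exponent $2-2/\nu$ is the usual stable scaling of a sample mean, and stable limits for self-normalized sums go back to Logan et al. (1973). Our contribution is to show that data-dependent centers and scales, followed by any optimizer, cannot improve this exponent in the settings above, and to find the best weak-signal constant.

Lemma C.1 uses an inequality and a Fourier method of Bobkov et al. (2014a). The same authors treat the Fisher information of heavy-tailed i.i.d. sums (2014b). We need a bound conditional on the magnitudes of all the summands.

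## Appendix B. Technical Proofs

Write $f_B(\xi)=\prod_kf(\xi_k)$. The identities below extend to randomized rules by conditioning on the randomization.

### B.1 Proof of Lemma 2.4

By shift invariance, take $\mu=0$. Given the actions, $R$ has density $\prod_kf(R_k-\Delta r(a_k))$. Since $f'\in L^1$, this density is differentiable in $L^1$ at $\Delta=0$, with derivative $f_B(R)\sum_jr(a_j)s(R_j)$. If $s$ is bounded, the difference quotients are also bounded by a constant times $f_B$. In either case of the lemma, we may differentiate $\mathbb Eg$ under the integral, and $\mathbb Egg^\top$ is continuous at $0$.

At $\Delta=0$ the actions are independent of $R$. The claims now follow from $\mathbb ES(a_k)=0$ and
$$\mathbb E[S(a_k)r(a_j)]=\mathbf 1\{j=k\}\,\nabla_\theta\mathbb E\,r(a).\qquad\square$$

### B.2 Proof of Theorem 4.1

**Lemma B.1.** If $\varphi(\xi)$ is shift-invariant and square-integrable, then $\mathbb E\big[\varphi(\xi)\sum_ks(\xi_k)\big]=0$.

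*Proof.* The product is integrable by Cauchy–Schwarz. In the coordinates $\xi=z\mathbf 1+Y$, the function $\varphi$ depends only on $Y$, and $f_B\sum_ks(\xi_k)=-\partial_zf_B$. The integral over $z$ is zero, because $f$ vanishes at infinity. Apply Fubini's theorem. $\square$

*Proof of Theorem 4.1.* Write $A=wY+w(\bar R-b)\mathbf 1$. The two summands are orthogonal vectors, which gives the formula for $V(A)$. In particular, $w(\bar R-b)$ is square-integrable. It is also shift-invariant, so it contributes nothing to $D(A)$ by Lemma B.1. $\square$

### B.3 Proof of Theorem 4.3

We reduce the optimization to negative moments of $Q$. In this subsection $R=\xi$ and $W_B=QB^{-2/\nu}$.

**Lemma B.2.** We have $W_B\Rightarrow W$, where $\mathbb Ee^{-tW}=e^{-\kappa t^{\nu/2}}$. For every $q>0$,
$$\mathbb EW_B^{-q}\longrightarrow\mathbb EW^{-q}=\frac{\Gamma(1+2q/\nu)}{\Gamma(1+q)\,\kappa^{2q/\nu}} .$$

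*Proof.* By dominated convergence, as $t\downarrow0$,
$$1-\mathbb Ee^{-t\xi_1^2}=\int_0^\infty e^{-u}\,\mathbb P\big(|\xi_1|>\sqrt{u/t}\big)\,du\sim\kappa t^{\nu/2}.$$
Hence $B^{-2/\nu}\sum_k\xi_k^2\Rightarrow W$. For $0<\beta<1$ we have $\mathbb E(\sum_k|\xi_k|)^\beta\le B\,\mathbb E|\xi_1|^\beta$. Taking $\beta$ close to $1$ gives $B\bar\xi^2=O_p(B^{2/\beta-1})=o_p(B^{2/\nu})$. Since $Q=\sum_k\xi_k^2-B\bar\xi^2$, we obtain $W_B\Rightarrow W$.

Let $\ell(t)=\mathbb E\exp(-t(\xi_1-\xi_2)^2/2)$. For $t\le1$,
$$1-\ell(t)\ge c\,\mathbb P(|\xi_1-\xi_2|>t^{-1/2})\ge ct^{\nu/2}.$$
For $t\ge1$ we have $\ell(t)\le\ell(1)<1$, and $\ell(t)\le Ct^{-1/2}$ because $f$ is bounded. Together these bounds give $\ell(t)\le(1+ct^{\nu/2})^{-1/2}$ for all $t>0$. Since $Q\ge\frac12\sum_{i\le B/2}(\xi_{2i-1}-\xi_{2i})^2$,
$$\mathbb Ee^{-tW_B}\le(1+ct^{\nu/2}/B)^{-B/6}.$$
The right side decreases in $B$ and is integrable against $t^{q-1}dt$ for large $B$. Now apply dominated convergence to
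$$\mathbb EW_B^{-q}=\frac1{\Gamma(q)}\int_0^\infty t^{q-1}\,\mathbb Ee^{-tW_B}\,dt.\qquad\square$$

**Lemma B.3.** Let $\hat m$ be the order statistic of rank $\lceil B/2\rceil$, and let $U=\sum_ks(\xi_k)(\xi_k-\hat m)$. Then $U/B\to1$ in $L^4$. Moreover, $D(wY)=\mathbb E[wU]$ for every shift-invariant $w$ with $\mathbb E[w^2Q]<\infty$.

*Proof.* The variables $\xi_ks(\xi_k)$ and $s(\xi_k)$ are bounded. Integration by parts shows that their means are $1$ and $0$. Hence $B^{-1}\sum_k\xi_ks(\xi_k)\to1$ and $B^{-1}\sum_ks(\xi_k)\to0$ in $L^8$.

If $|\hat m|>y$, then at least $B/2$ of the $|\xi_k|$ exceed $y$. Thus $\mathbb P(|\hat m|>y)\le(4\,\mathbb P(|\xi_1|>y))^{B/2}$, and $\mathbb E\hat m^8$ is bounded for large $B$. Hölder's inequality gives the first claim.

Finally, $w(\bar\xi-\hat m)$ is shift-invariant, and it is square-integrable because $(\bar\xi-\hat m)^2\le Q$. Lemma B.1 gives the second claim. $\square$

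*Proof of Theorem 4.3.* **Step 1 (upper bound).** By Theorem 4.1, Cauchy–Schwarz and the two lemmas, every shift-invariant affine rule satisfies
$$I\,B_{\rm eff}(A)\le\frac{(\mathbb E[wU])^2}{\mathbb E[w^2Q]}\le\mathbb E\frac{U^2}{Q}=B^{2-2/\nu}\,\mathbb E\frac{(U/B)^2}{W_B}\sim B^{2-2/\nu}\,\mathbb EW^{-1}.$$

**Step 2 (attainment).** For $w=1/Q$, which is proportional to $1/\sigma_B^2$,
$$I\,B_{\rm eff}(wY)=\frac{(\mathbb E[U/Q])^2}{\mathbb E[1/Q]}\sim B^{2-2/\nu}\,\mathbb EW^{-1}.$$

**Step 3 (GRPO).** Up to a deterministic factor, $w=1/(\sqrt{W_B}+\epsilon B^{1/2-1/\nu})$, and $\epsilon B^{1/2-1/\nu}\to0$. Since $w\le W_B^{-1/2}$, the lemmas give $\mathbb E[wU]\sim B\,\mathbb EW^{-1/2}$. Bounded convergence gives $\mathbb E[w^2Q]\sim B^{2/\nu}$. Hence $I\,B_{\rm eff}\sim B^{2-2/\nu}(\mathbb EW^{-1/2})^2$.

**Step 4 (constants).** Lemma B.2 evaluates both constants. With $z=1/\nu\le1$, their ratio is $\pi\Gamma(1+2z)/(4\Gamma(1+z)^2)$. This is strictly increasing in $z$, because $\Gamma'/\Gamma$ is strictly increasing, and it equals $\pi/2$ at $z=1$. The standard Cauchy law has $I=1/2$, $\lambda=2/\pi$ and $\kappa=2/\sqrt\pi$, which gives the limits $\pi$ and $2$. $\square$

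### B.4 Proof of Theorem 4.4

We use the geometric Brascamp–Lieb inequality (Ball, 1989) in Gaussian form. Let $G$ be standard normal in a Euclidean space, and let unit vectors $u_k$ and weights $\gamma_k>0$ satisfy $\sum_k\gamma_ku_ku_k^\top=\mathrm{Id}$. Then, for nonnegative measurable $h_k$ and $Z\sim N(0,1)$,
$$\mathbb E\prod_kh_k(\langle u_k,G\rangle)^{\gamma_k}\le\prod_k\big(\mathbb Eh_k(Z)\big)^{\gamma_k}.$$

**Step 1 (negative moments).** Let $G$ be standard normal in the hyperplane $\mathbf 1^\perp\subset\mathbb R^B$, independent of $\xi$. Let $\gamma=1-1/B$. The normalized projections $u_k$ of the coordinate vectors satisfy the hypothesis with $\gamma_k=\gamma$, and $G_k=\sqrt\gamma\langle u_k,G\rangle$. Computing $\mathbb Ee^{it\langle G,\xi\rangle}$ in two ways gives, for $t\ge0$,
$$\mathbb Ee^{-t^2Q/2}=\mathbb Ee^{-t\|G\|_1}\le\big(\mathbb Ee^{-t|Z|/\sqrt\gamma}\big)^{B-1}.$$

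The survival function of $|Z|$ is log-concave. It therefore crosses that of the exponential law with the same mean once, from above. So $|Z|$ is smaller than that exponential variable in convex order, and
$$\mathbb Ee^{-t^2Q/2}\le\big(1+t\sqrt{2/(\pi\gamma)}\big)^{-(B-1)}.$$
Integrating against $\sqrt{2/\pi}\,dt$ and against $t\,dt$ yields
$$\mathbb EQ^{-1/2}\le\frac{\sqrt\gamma}{B-2},\qquad \mathbb EQ^{-1}\le\frac{\pi\gamma}{2(B-2)(B-3)}.\tag{1}$$

**Step 2 (the signal).** By Theorem 4.1, we may take $A=wY$. In both cases of the theorem, $w$ is homogeneous of degree $-1$. Write $\xi=z\mathbf 1+\rho e$, with $\rho>0$ and $e$ a unit vector in $\mathbf 1^\perp$. Then $A=w(e)e$. With suitably normalized surface measure, the volume element is $\rho^{B-2}d\rho\,de\,dz$. Integration by parts in $\rho$ gives
$$D(A)=-\int w(e)\,(\partial_\rho f_B)\,\rho^{B-2}d\rho\,de\,dz=(B-2)\,\mathbb Ew .$$
Both integrals converge absolutely, by Cauchy–Schwarz and (1). The boundary term vanishes at $\rho=0$. For almost every $(z,e)$ it also vanishes along a sequence $\rho\to\infty$, since $f_B\rho^{B-2}$ is integrable in $\rho$.

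**Step 3 (conclusion).** Since $I=1/2$,
$$B_{\rm eff}(A)=\frac{2(B-2)^2(\mathbb Ew)^2}{\mathbb E[w^2Q]}\le2(B-2)^2\,\mathbb EQ^{-1}.$$
For $w=1/\sigma_B$, the middle expression equals $2(B-2)^2(\mathbb EQ^{-1/2})^2$. Both claims follow from (1). $\square$

## Appendix C. Proofs for the Learning Problem

The plan is to show that exchanging two actions barely changes the law of the feedback, because the outliers spread $L$ over a wide range.

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For a variable $X$ with density $\zeta$, let $\mathcal J(X)=\int\zeta'^2/\zeta$. We use the standard facts that $H$ is a metric, that it contracts under Markov kernels, and that $H^2$ is subadditive over products.

For a smooth family of densities $m_t$ with Fisher information $i_t=\int(\partial_tm_t)^2/m_t$, Cauchy–Schwarz applied to $\partial_t\sqrt{m_t}$ gives
$$H^2(m_a,m_b)\le\frac{b-a}4\int_a^bi_t\,dt\qquad(a<b).\tag{2}$$
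In particular, the laws of $X+a$ and $X+b$ satisfy $H^2\le(a-b)^2\mathcal J(X)/4$.

For a sampling probability $p$, put
$$v=p(1-p),\qquad n=Bv,\qquad M=n^{1/\nu}.$$

### C.1 A Smoothing Lemma

We use Proposition 4.1 of Bobkov et al. (2014a). If $X_1,X_2,X_3$ are independent and their densities have finite total variations $\tau_1,\tau_2,\tau_3$, then
$$\mathcal J(X_1+X_2+X_3)\le\tfrac12(\tau_1\tau_2+\tau_1\tau_3+\tau_2\tau_3).\tag{3}$$

**Lemma C.1.** Let $\Lambda_i$, $i\le B/2$, be i.i.d. Suppose that their law consists of an atom at zero and a density on $[-M,M]$ lying between $cv(1+|y|)^{-1-\nu}$ and $Cv(1+|y|)^{-1-\nu}$. Let $\varepsilon_i$ be independent fair signs, and let $\mathcal J$ be the Fisher information of
$$X=\sum_i\varepsilon_i\Lambda_i+\eta Z$$
conditional on all the $\Lambda_i$. There is a constant $C_0$ such that $n\ge C_0\log(1/\eta)$ implies $\mathbb E\mathcal J\le CM^{-2}$.

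*Proof.* Choose $C_0$ large enough that $n\ge9$. Then $M\ge1$ and $B\ge36$.

**Step 1 (reduction to a Fourier integral).** Let $K=\lfloor B/6\rfloor$. Form three sums, each with $K$ distinct terms $\varepsilon_i\Lambda_i$ and an independent $N(0,\eta^2/3)$ term. Adding independent terms cannot increase Fisher information. So (3) gives $\mathbb E\mathcal J\le\frac32\mathbb E\tau^2$, where $\tau=\int|\zeta'|$ and $\zeta$ is the conditional density of the first sum. Its characteristic function is
$$\chi(\omega)=e^{-\eta^2\omega^2/6}\,\Pi(\omega),\qquad\Pi(\omega)=\prod_{i\le K}\cos(\omega\Lambda_i).$$
By Cauchy–Schwarz and Plancherel's identity,
$$\tau^2\le\pi M\int\Big(1+\frac{y^2}{M^2}\Big)\zeta'(y)^2dy=\frac M2\int\Big(\omega^2\chi^2+\frac{((\omega\chi)')^2}{M^2}\Big)d\omega.\tag{4}$$

**Step 2 (decay).** Let $\gamma(\omega)=\mathbb E\cos^2(\omega\Lambda_1)$. For $|\omega|\ge1/M$,
$$1-\gamma(\omega)=\mathbb E\sin^2(\omega\Lambda_1)\ge cv\min(|\omega|^\nu,1).$$
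To see this, restrict $\Lambda_1$ to $[1/(2|\omega|),1/|\omega|]$ when $|\omega|\le1$, and to $[0,1]$ otherwise. Since $K-2\ge B/12$,
$$\gamma(\omega)^{K-2}\le Ce^{-cn\min(|\omega|^\nu,1)}.$$
This also holds for $|\omega|<1/M$, where $n|\omega|^\nu<1$.

Next, $K\,\mathbb E\Lambda_1^2\le CnM^{2-\nu}=CM^2$. We have $\mathbb E\Pi^2=\gamma^K$. Expanding $\Pi'^2$ and using $|\Lambda\sin(\omega\Lambda)|\le\min(|\Lambda|,|\omega|\Lambda^2)$ gives
$$\mathbb E\Pi'^2\le\big(K\,\mathbb E\Lambda_1^2+\omega^2(K\,\mathbb E\Lambda_1^2)^2\big)\gamma^{K-2}\le C(M^2+\omega^2M^4)\,\gamma^{K-2}.$$
Using $\eta\le1\le M$ and $2\omega^2\le M^{-2}+M^2\omega^4$, we find that the last integrand in (4) has expectation at most
$$C(M^{-2}+M^2\omega^4)\,e^{-\eta^2\omega^2/3}\,e^{-cn\min(|\omega|^\nu,1)}.$$

**Step 3 (integration).** On $|\omega|\le1$, substitute $\omega=u/M$ and use $n=M^\nu$. This range contributes at most $CM^{-3}$. The range $|\omega|>1$ contributes at most $CM^2\eta^{-5}e^{-cn}$. Hence
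$$\mathbb E\tau^2\le CM^{-2}\big(1+M^5\eta^{-5}e^{-cn}\big).$$
For large $C_0$ we have $\eta^{-5}\le e^{cn/2}$, and $n^{5/\nu}e^{-cn/2}$ is bounded. $\square$

### C.2 The Information in One Group

**Lemma C.2.** Let $h$ be a density between $c(1+|y|)^{-1-\nu}$ and $C(1+|y|)^{-1-\nu}$. Let $u$ satisfy $|u(y)|\le C/(1+|y|)$ and $\int uh=0$. Draw $B$ i.i.d. pairs $(x_k,y_k)$, with $y_k\sim h$, $x_k\in\{0,1\}$ and
$$\mathbb P(x_k=1\mid y_k)=p+tv\,u(y_k).$$
Let $P_t$ be the law of $\big(y,\ \sum_kx_k,\ \sum_kx_ky_k+\eta Z\big)$. There is a constant $t_0>0$ such that, for $|t|\le t_0$:

1. $H^2(P_t,P_0)\le Ct^2n$.
2. If $n\ge C_0\log(1/\eta)$, then $H^2(P_t,P_0)\le Ct^2n^{2-2/\nu}$.

*Proof.* The likelihood ratio of one pair is $1+t(x-p)u(y)$. Part 1 follows from $(\sqrt{1+z}-1)^2\le z^2$ and subadditivity.

For part 2, exchange the two labels if necessary so that $p\le1/2$.

**Step 1 (revealing side information).** Mark each index *active* independently with probability $1/2$. Put $u_k=2u(y_k)$ for active indices and $u_k=0$ otherwise. Given $y$ and the marks, draw the labels independently with success probabilities
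$$q_k=p+tvu_k .$$
This gives the required law of $(x,y)$. Choose $t_0$ so that $|tu_k|\le1/2$ always. Then
$$q_k(1-q_j)\ge v/4\quad\text{for all }j,k,\qquad\sum_kq_k\le3n.\tag{5}$$

Call the pair of indices $(2i-1,2i)$ *hidden* if both are inactive, their labels differ, and $|y_{2i-1}-y_{2i}|\le2M$. Let $\Lambda_i=(y_{2i-1}-y_{2i})/2$ for hidden pairs and $\Lambda_i=0$ otherwise.

The density of $(y_1-y_2)/2$ at $z$ is comparable to $(1+|z|)^{-1-\nu}$. For the lower bound, restrict to $|y_2|\le1$. For the upper bound, note that one of $|y_1|,|y_2|$ is at least $|z|$. A pair is inactive with different labels with probability $v/2$, independently of $y$. So the $\Lambda_i$ satisfy the hypothesis of Lemma C.1.

Let $\mathcal G$ record $y$, the marks, the set of hidden pairs, and the inactive labels outside hidden pairs. Its law does not depend on $t$. Given $\mathcal G$, the orientations $\varepsilon_i$ of the hidden pairs are independent fair signs, independent of the active labels. The observation is a function of $\mathcal G$ and
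$$O=(N',\,L'+X),$$
where $N'=\sum_{k\text{ active}}x_k$, $L'=\sum_{k\text{ active}}x_ky_k$ and $X=\sum_i\varepsilon_i\Lambda_i+\eta Z$.

Let $m_t$ be the conditional density of $O$ with respect to counting measure times Lebesgue measure, and let $i_t$ be its Fisher information in $t$. By (2) and data processing, it suffices to show that $\mathbb Ei_t\le Cn^{2-2/\nu}$ for all $|t|\le t_0$.

Let $\mathcal R$ be the set of active $j$ with $|y_j|\le1$. By Chebyshev's inequality, $|\mathcal R|\ge cB$ outside an event of probability at most $C/B$. We always have $i_t\le CB$, since the labels themselves carry information $\sum_kv^2u_k^2/(q_k(1-q_k))$. So the exceptional event contributes at most $C$ to $\mathbb Ei_t$.

In Steps 2 and 3 we fix $\mathcal G$ with $|\mathcal R|\ge cB$. All indices there are active.

**Step 2 (decomposing the derivative).** By duality, $\sqrt{i_t}$ is the supremum of $\int\varphi\,\partial_tm_t$ over functions $\varphi$ with $\int\varphi^2m_t\le1$. Fix such a function, and define
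$$d_k=\mathbb E[\varphi(O)\mid x_k=1]-\mathbb E[\varphi(O)\mid x_k=0].$$
For $j\ne k$, let $\varphi_{ab}=\mathbb E[\varphi(O)\mid x_k=a,\,x_j=b]$, and set
$$e_{kj}=\varphi_{10}-\varphi_{01},\qquad d_{kj}=\varphi_{11}-\varphi_{10}-\varphi_{01}+\varphi_{00}.$$
Put $e_{kk}=d_{kk}=0$. Since $d_k=\varphi_{10}-\varphi_{00}+q_jd_{kj}$ and $d_j=\varphi_{01}-\varphi_{00}+q_kd_{kj}$,
$$d_k=d_j+(q_j-q_k)d_{kj}+e_{kj}.\tag{6}$$

The standardized labels and their pairwise products are orthonormal. Bessel's inequality and (5) therefore give
$$\sum_kd_k^2\le\frac4v,\qquad\sum_{k,j}d_{kj}^2\le\frac{32}{v^2}.\tag{7}$$

The density $m_t$ is affine in each $q_k$, so $\int\varphi\,\partial_tm_t=v\sum_ku_kd_k$. Substitute (6) and average over $j\in\mathcal R$. The result is $E_1+E_2+E_3$, where
$$E_1=\frac v{|\mathcal R|}\sum_k\sum_{j\in\mathcal R}u_kd_j,\qquad E_2=\frac v{|\mathcal R|}\sum_k\sum_{j\in\mathcal R}u_k(q_j-q_k)d_{kj},\qquad E_3=\frac v{|\mathcal R|}\sum_k\sum_{j\in\mathcal R}u_ke_{kj}.$$
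By Cauchy–Schwarz, (7) and $|q_j-q_k|\le v$,
$$E_1^2\le\frac CB\Big(\sum_ku_k\Big)^2,\qquad|E_2|\le C.$$

**Step 3 (exchanging two labels).** Let $m_{kj}$ be the density of $O$ given $x_k=1$ and $x_j=0$. It is supported on $N'\ge1$, and $e_{kj}=\int\varphi\,(m_{kj}-m_{jk})$. By Cauchy–Schwarz, $E_3^2\le v^2F_1F_2/|\mathcal R|^2$, where
$$F_1=\sum_{k\ne j}\int_{N'\ge1}\frac{\varphi^2}{N'}\big(\sqrt{m_{kj}}+\sqrt{m_{jk}}\big)^2,\qquad F_2=\sum_{j\in\mathcal R}\sum_{k\neq j}u_k^2\int N'\big(\sqrt{m_{kj}}-\sqrt{m_{jk}}\big)^2 .$$

There are at most $BN'$ ordered pairs $(k,j)$ with $x_k=1$ and $x_j=0$. Hence, pointwise,
$$\sum_{k\ne j}q_k(1-q_j)\,m_{kj}\le BN'm_t .$$
Together with (5), this gives $F_1\le16B/v$.

To bound $F_2$, condition on the active labels other than $x_k$ and $x_j$. This writes $m_{kj}$ and $m_{jk}$ as mixtures with the same weights. Corresponding components have the same value of $N'$, and their second coordinates are translates of $X$ that differ by $y_k-y_j$. The function $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is jointly convex, so (2) and (5) give
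$$\int N'\big(\sqrt{m_{kj}}-\sqrt{m_{jk}}\big)^2\le(1+3n)\,\frac{(y_k-y_j)^2\,\mathcal J}4 .$$
For $j\in\mathcal R$, the decay of $u$ gives $|u_k(y_k-y_j)|\le C$. Thus $F_2\le CB|\mathcal R|n\mathcal J$, and
$$E_3^2\le\frac{CvB^2n\,\mathcal J}{|\mathcal R|}\le Cn^2\mathcal J .$$

**Step 4 (averaging).** The three bounds do not depend on $\varphi$. The $u_k$ are i.i.d., bounded and centered, so $\mathbb E(\sum_ku_k)^2\le CB$. Lemma C.1 now gives
$$\mathbb Ei_t\le C(1+n^2M^{-2})\le Cn^{2-2/\nu},$$
where the last step uses $n\ge1$ and $\nu\ge1$. $\square$

### C.3 Proof of Theorem 4.5

**Step 1 (centering).** Fix a round and its past, and write $p$ for the chosen probability. Subtract the critic value from the rewards to obtain
$$y_k=\delta(x_k-p)+\xi_k .$$
The feedback is equivalent to two independent parts: the critic value, and $\big(y,N,\sum_kx_ky_k+\eta Z\big)$. The critic value has law $N(\pm\Delta p,1)$, so it contributes at most $\Delta^2$ to $H^2$.

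The second part has the form of Lemma C.2, with $t=\delta$ and
$$h_\delta(y)=pf(y-\delta(1-p))+(1-p)f(y+\delta p),\qquad u_\delta(y)=\frac{f(y-\delta(1-p))-f(y+\delta p)}{\delta\,h_\delta(y)} .$$
By Assumption 4.2 and the mean value theorem, the hypotheses of that lemma hold uniformly in $p$ and $0<|\delta|\le1$. Choose the constant in the theorem so that $\Delta\le\min(t_0,1)$.

**Step 2 (comparing the two signs).** For each sign, Lemma C.2 compares the feedback with a law $P_0$ under which the labels are independent of $y$. These two laws differ only through the densities $h_\Delta$ and $h_{-\Delta}$.

The derivative $\partial_\delta h_\delta$ vanishes at $\delta=0$, and the quadratic Taylor terms cancel in $h_\Delta-h_{-\Delta}$. Hence $|h_\Delta-h_{-\Delta}|\le C\Delta^3f$. Since $h_{\pm\Delta}\ge cf$, the two laws $P_0$ satisfy
$$H^2\le CB\Delta^6\le C\Delta^2,$$
where we used $\Delta\le cB^{-1/4}$.

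Apply part 2 of Lemma C.2 if $n\ge C_0\log(1/\eta)$, and part 1 otherwise. By the triangle inequality, the two laws of one round's feedback satisfy
$$H^2\le\beta:=C\Delta^2\big(B^{2-2/\nu}+\log(1/\eta)\big).$$
The logarithm can be omitted when $n\ge C_0\log(1/\eta)$.

**Step 3 (adaptivity).** We show that $T\beta\ge2-\sqrt3$. Since $T\ge1$, we may assume $\beta<2$. For every past, the two conditional feedback laws have affinity $\int\sqrt{dP\,dP'}\ge1-\beta/2$. Integrating out the rounds from last to first shows that the two transcripts have affinity at least $(1-\beta/2)^T\ge1-T\beta/2$.

Success forces their total variation distance to be at least $1/2$, and hence their affinity to be at most $\sqrt3/2$. This proves parts 1 and 2.

**Step 4 (a matching learner).** Let $B$ be even and $p=1/2$. The learner can compute
$$\sum_k(x_k-\tfrac12)y_k+\eta Z=\frac{\delta B}4+X_0,\qquad X_0=\sum_k(x_k-\tfrac12)\xi_k+\eta Z .$$
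The variable $X_0$ is symmetric, with nonnegative characteristic function
$$\chi_0(\omega)=\big(\mathbb E\cos(\omega\xi_1/2)\big)^Be^{-\eta^2\omega^2/2}.$$
Since $1-\mathbb E\cos(\omega\xi_1/2)\le C|\omega|^\nu$, we have $\chi_0\ge c$ on $|\omega|\le cB^{-1/\nu}$. For $a>0$, Fourier inversion gives
$$\mathbb P(|X_0|<a)\ge\mathbb E\Big(1-\frac{|X_0|}a\Big)_+=\frac a{2\pi}\int\Big(\frac{\sin(a\omega/2)}{a\omega/2}\Big)^2\chi_0(\omega)\,d\omega\ge c\min(1,aB^{-1/\nu}).$$
Take $a=\Delta B/4$. The sign of the statistic is then correct with probability at least $\frac12+c\min(1,\Delta B^{1-1/\nu})$. A majority vote over rounds and Hoeffding's inequality prove part 3. $\square$

### C.4 Proof of Proposition 4.6

Integration by parts gives $D(A^\psi)=B\,\mathbb E\psi'(\xi_1-\xi_2)$, and $\psi'>0$. Since $|\psi|\le1$, we have $V(A^\psi)\le B$. Hence $B_{\rm eff}(A^\psi)\ge cB$.

In the two-action problem with $p=1/2$, the oddness of $\psi$ gives
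$$g=\frac1{B-1}\sum_{j<k}(x_k-x_j)\,\psi(R_k-R_j),\qquad\mathbb Eg=\frac B4\,\mathbb E\psi(\delta+\xi_1-\xi_2).$$
The last expectation vanishes at $\delta=0$ and has a positive continuous derivative in $\delta$. So $\operatorname{sign}(\delta)\,\mathbb Eg\ge cB\Delta$ for $\Delta\le1$.

Changing one pair $(x_k,\xi_k)$ changes $g$ by at most $2$. The Efron–Stein inequality therefore gives $\operatorname{Var}(g+\eta Z)\le CB$. By Chebyshev's inequality, the sum over $T$ groups has the wrong sign with probability at most $C/(TB\Delta^2)$. $\square$
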